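\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fz}{f_{\mathbf{z},\sigma}}
\newcommand{\Lt}{L^2_{\rho_{\mathcal{X}}}}

\title{An Elementary Approach to the Convergence Rates\\ of Modal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short and self-contained proof of the convergence theorem of Feng, Fan, and Suykens for nonparametric modal regression. The theorem states that, over a hypothesis space with entropy exponent $p\in(0,2)$, the kernel modal regression estimator has squared error of order $n^{-4/(10+3p)}$ with high probability. The original proof imports a concentration inequality from the theory of local Rademacher complexities. We replace that theory by a doubling inequality for random signs, which follows from one covering and one application of the Cauchy--Schwarz inequality. Talagrand's inequality, the contraction principle, peeling, and entropy integrals are not needed, and no result on empirical processes is quoted. The assumptions, the estimator, the bandwidth, and the rate are unchanged. The constants are explicit, and the dependence on the confidence level is improved.
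\end{abstract}

\section{Introduction}

We are concerned with recovering a function $f^\star$ from $n$ independent observations of
\[
Y=f^\star(X)+\epsilon ,
\]
where the conditional density of the noise $\epsilon$ given $X$ peaks at zero. Thus $f^\star$ is the conditional mode of $Y$. The noise may be skewed or heavy-tailed, and its law may vary with $X$. Our question is how little machinery is needed to prove that $f^\star$ can be learned at the rate obtained by \citet{FFS}.

\subsection{Modal Regression and Its Convergence Rates}

A good candidate $f$ leaves many residuals $y_i-f(x_i)$ close to zero. One may therefore score $f$ by a kernel estimate, with bandwidth $\sigma$, of the density of its residuals at zero, and select a function $\fz$ of highest score in a hypothesis space $\cH$. Suppose that $f^\star\in\cH$, that the empirical entropy of $\cH$ at radius $\varepsilon$ is $\mathcal{O}(\varepsilon^{-p})$ with $0<p<2$, and that the noise density satisfies smoothness and concavity conditions. The main theorem of \citet[Section 3.4]{FFS} says that, for $\sigma$ of order $n^{-2/(10+3p)}$, with probability at least $1-\delta$,
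\begin{equation}\label{eq:FFS}
\|\fz-f^\star\|_{\Lt}^2\lesssim n^{-\frac{4}{10+3p}}\log(1/\delta).
\end{equation}

\subsection{Historical Notes on the Theorem and Its Tools}

Estimators of this kind were studied for linear models by \citet{Lee} and \citet{YaoLi}, while \citet{Chen} sought conditional modes through an estimate of the joint density. The learning theory treatment in \citet{FFS} was later revisited in \citet{Feng} and carried over to Markov-dependent data in \citet{Gong}. We are not aware of a second published proof of \eqref{eq:FFS}.

The difficulty in \eqref{eq:FFS} is to control the empirical score uniformly over $\cH$ as $\sigma\to0$. For this step, \citet{FFS} quote an inequality of \citet{WYZ}, which is derived from the local Rademacher analysis of \citet{BBM}. Behind it stand the concentration inequality of \citet{Talagrand}, the contraction principle, a peeling and fixed point argument, and the entropy integral of \citet{Dudley}.

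Other tools for such a step fall roughly into two groups. The first normalizes the deviations. Ratio inequalities for nonnegative functions appear in \citet{Haussler} and \citet{Pollard}. \citet{Panchenko} obtained variance-normalized bounds by symmetrization and chaining along nested nets. Recently, \citet[Lemma 21]{LHJ} proved a uniform Bernstein inequality from a pointwise inequality, a ghost sample, and a single cover. The second group subtracts a quadratic term. \citet{LRS} bounded such \emph{offset} Rademacher processes by combining a finite-class estimate with chaining, and \citet{ZH} gave symmetrization inequalities for shifted processes. \citet{PZ} bounded exponential moments of offset processes by peeling, chaining, and Talagrand's inequality. With Gaussian variables in place of signs, this exponential moment is the Wills functional \citep{Vitale}, whose relation to metric entropy is described in \citet{Mourtada} and \citet{DGZ}.

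\subsection{Objective and Contributions}

Our objective is a proof of \eqref{eq:FFS} that is short when written out from first principles. The contributions are the following.
\begin{itemize}
\item We bound the exponential moment of an offset Rademacher process by comparing it with the same quantity for a set twice as large (Lemma \ref{lem:doubling}). This one recursion does the work of both the entropy integral and the concentration inequality. Bounds of this order are known from the works above. What we believe to be new is the proof.
\item We deduce the generalization bound directly from that lemma (Theorem \ref{thm:gen}). Because the kernel is nonnegative and bounded, the offset is controlled by the score itself. No variance estimate, excess loss class, or population version of the estimator is introduced.
\item The conclusion is slightly stronger than \eqref{eq:FFS}: the factor $\log(1/\delta)$ multiplies only a term of lower order (Theorem \ref{thm:main}).
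\end{itemize}
The ghost sample, the offset, and the ratio form of the deviation bound are ideas from the literature just reviewed. The two deterministic steps, Theorems \ref{thm:bias} and \ref{thm:curv}, are due to \citet{FFS}. We prove them in full, following their ideas.

\subsection{Structure of the Paper}

Section \ref{sec:framework} defines the risks and the estimator. Section \ref{sec:theory} contains the whole proof, followed by some remarks, and Section \ref{sec:conclusion} concludes. Table \ref{tab:notation} collects the notation.

\begin{table}[t]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
notation & meaning\\
\midrule
$\rho_{\cX}$ & the law of $X$\\
$h_x$ & the density of $\epsilon$ given $X=x$\\
$\phi$, $L$, $\sigma$ & the kernel, its Lipschitz constant, and the bandwidth\\
$\cR$, $\cR^\sigma$, $\cR^\sigma_n$ & the modal regression risk, its smoothed version, and the sample version\\
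$|\cdot|$, $\langle\cdot,\cdot\rangle$ & the Euclidean norm and inner product\\
$\cN(V,r)$ & the least number of closed Euclidean balls of radius $r$ covering $V$\\
$q$, $C_p$ & the constants $2p/(2+p)$ and $7/(1-2^{q-1})$\\
$a\lesssim b$ & $a\le Cb$ with $C$ independent of $n$ and $\delta$\\
$a\asymp b$ & $a\lesssim b$ and $b\lesssim a$\\
\bottomrule
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

\section{The Statistical Learning Framework}\label{sec:framework}

The setting and all the assumptions are those of \citet{FFS}.

\subsection{Formulating the Problem}

Let $X$ take values in a compact set $\cX\subset\R^d$, with law $\rho_{\cX}$, and let $Y=f^\star(X)+\epsilon$. Given $X=x$, the noise has a density $h_x$ that attains its maximum at $0$. The sample $\mathbf{z}$ consists of $n$ independent copies $z_i=(x_i,y_i)$ of $(X,Y)$. The hypothesis space $\cH$ is a nonempty compact subset of $C(\cX)$.

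\begin{definition}[Modal Regression Risk]
For a measurable $f:\cX\to\R$, set
\[
\cR(f)=\int_{\cX}h_x\big(f(x)-f^\star(x)\big)\,\mathrm{d}\rho_{\cX}(x).
\]
\end{definition}

Despite the name, large values of $\cR$ are good, and $f^\star$ maximizes it.

\subsection{Learning via Kernel Density Estimation}

\begin{definition}[Calibrated Kernel]
A \textbf{calibrated kernel} is an even, $L$-Lipschitz probability density $\phi$ on $\R$ with $\phi\le\phi(0)=1$ and $\int u^2\phi(u)\,\mathrm{d}u<\infty$.
\end{definition}

The normalization $\phi(0)=1$ only rescales the bandwidth. We fix a calibrated kernel and, for $\sigma>0$ and $z=(x,y)$, write
\[
k_f(z)=\phi\Big(\frac{y-f(x)}{\sigma}\Big)\in[0,1],\qquad
\cR_n^\sigma(f)=\frac1{n\sigma}\sum_{i=1}^nk_f(z_i),\qquad
\cR^\sigma(f)=\E\,\cR_n^\sigma(f).
\]
The functional $\cR^\sigma$ is called the generalization risk. The estimator is any
\[
\fz\in\arg\max_{f\in\cH}\cR_n^\sigma(f).
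\]
Since $\cH$ is compact and $k_f$ depends continuously on $f$, maximizers exist, and the suprema over $\cH$ below may be restricted to a countable dense set and so are measurable. Our bounds hold for all maximizers simultaneously.

\section{An Elementary Learning Theory of Modal Regression}\label{sec:theory}

\subsection{Three Building Blocks}

We compare $\cR^\sigma$ with $\cR$, show that $\fz$ nearly maximizes $\cR^\sigma$, and show that a near maximizer of $\cR$ is close to $f^\star$. The first and the last step are calculus. All the probability is in the second.

\subsection{Towards the Calibration of the Risk}

\begin{assumption}\label{as:smooth}
Each $h_x$ is twice continuously differentiable, and $\sup_x\|h_x''\|_\infty<\infty$.
\end{assumption}

The substitution $y=f(x)+\sigma u$ gives
\begin{equation}\label{eq:conv}
\cR^\sigma(f)=\int_{\cX}\int_\R h_x\big(f(x)-f^\star(x)+\sigma u\big)\,\phi(u)\,\mathrm{d}u\,\mathrm{d}\rho_{\cX}(x).
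\end{equation}

\begin{theorem}\label{thm:bias}
Under Assumption \ref{as:smooth}, every measurable $f$ satisfies $|\cR^\sigma(f)-\cR(f)|\le c_1\sigma^2/2$, where $c_1=\sup_x\|h_x''\|_\infty\int u^2\phi(u)\,\mathrm{d}u$.
\end{theorem}

\begin{proof}
Insert $|h_x(t+\sigma u)-h_x(t)-\sigma u\,h_x'(t)|\le\frac12\|h_x''\|_\infty\sigma^2u^2$ into \eqref{eq:conv}, and use $\int\phi(u)\,\mathrm{d}u=1$ and $\int u\phi(u)\,\mathrm{d}u=0$.
\end{proof}

\subsection{Towards the Generalization Bound}\label{sec:gen}

For a finite sequence $\mathbf{x}=(x_1,\dots,x_m)$ in $\cX$, let $\cN_{2,\mathbf{x}}(\cH,\varepsilon)$ be the covering number of $\cH$ at radius $\varepsilon$ for the distance $d_{2,\mathbf{x}}(f,g)=\big(\frac1m\sum_{i}(f(x_i)-g(x_i))^2\big)^{1/2}$.

\begin{assumption}\label{as:capacity}
There are constants $M,c_2,A>0$ and $0<p<2$ such that
\begin{itemize}
\item[(i)] $f^\star$ and all $f\in\cH$ are bounded by $M$ in absolute value;
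\item[(ii)] $h_x(t)\le c_2$ for all $x$ and $t$;
\item[(iii)] $\log\cN_{2,\mathbf{x}}(\cH,\varepsilon)\le(A/\varepsilon)^p$ for all $\mathbf{x}$ and all $\varepsilon>0$.
\end{itemize}
\end{assumption}

Put $q=2p/(2+p)$ and $C_p=7/(1-2^{q-1})$, noting that $q<1$ because $p<2$. Let $\zeta$ be uniformly distributed on $\{-1,1\}^n$. For $v\in\R^n$ and a nonempty set $V\subset\R^n$, define
\[
T(v)=\langle\zeta,v\rangle-2|v|^2,\qquad W(V)=\E_\zeta\sup_{v\in V}e^{T(v)}.
\]

\begin{lemma}[Doubling]\label{lem:doubling}
Let $D>0$. If $\log\cN(V,r)\le(D/r)^p$ for all $r>0$, then $\log W(V)\le C_pD^q$.
\end{lemma}

\begin{proof}
Let $\Psi(D)$ be the supremum of $\log W(V)$ over all $V\subset\R^n$ that satisfy the hypothesis. Since $|t|-2t^2\le1/8$, we have $\Psi(D)\le n/8$ for every $D$.

Take such a set $V$ and cover it by at most $e^{(D/r)^p}$ balls of radius $r$. If $v$ lies in the ball with center $u$, then $|u|^2\le2|v|^2+2r^2$, so
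\begin{align*}
T(v)&=\langle\zeta,u\rangle+\tfrac12T\big(2(v-u)\big)+4|v-u|^2-2|v|^2\\
&\le\langle\zeta,u\rangle-|u|^2+\tfrac12T\big(2(v-u)\big)+6r^2 .
\end{align*}
Exponentiate, bound the maximum over the centers by the sum, and apply the Cauchy--Schwarz inequality:
\[
W(V)\le e^{6r^2}\sum_u\Big(\E_\zeta\, e^{2\langle\zeta,u\rangle-2|u|^2}\Big)^{1/2}\,W\big(2(V-u)\big)^{1/2}.
\]
The expectation in parentheses is at most $1$, because $\cosh(2t)\le e^{2t^2}$. The set $2(V-u)$ satisfies the hypothesis with $2D$ in place of $D$. Hence $\Psi(D)\le6r^2+(D/r)^p+\frac12\Psi(2D)$, and the choice $r^2=D^q$, for which $(D/r)^p=D^q$, gives
\begin{equation}\label{eq:doubling}
\Psi(D)\le7D^q+\tfrac12\Psi(2D).
\end{equation}
Applying this $m$ times yields $\Psi(D)\le7D^q\sum_{j=0}^{m-1}2^{j(q-1)}+2^{-m}n/8$. Let $m\to\infty$.
\end{proof}

\begin{theorem}\label{thm:gen}
Suppose that Assumption \ref{as:capacity} holds. Let $\sigma,\theta>0$ and $0<\delta<1$, and set
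\[
D=\frac{AL\theta\sqrt n}{\sigma},\qquad
\Delta=\frac{2}{n\sigma\theta}\Big(C_pD^q+\log\frac2\delta\Big).
\]
Then, with probability at least $1-\delta$,
\[
\cR^\sigma(f)-\cR^\sigma(\fz)\le4c_2\theta+2\Delta\qquad\text{for all }f\in\cH .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:conv}, $0\le\cR^\sigma\le c_2$, so we may assume $\theta\le1$. Let $\mathbf{z}'$ be an independent copy of $\mathbf{z}$, and let $\widetilde\cR_n^\sigma$ be $\cR_n^\sigma$ computed on $\mathbf{z}'$. Define the random set $V=\{v(f):f\in\cH\}\subset\R^n$ by
\[
v_i(f)=\frac\theta2\big(k_f(z_i)-k_f(z_i')\big).
\]
If $\mathbf{x}$ lists the $2n$ inputs of the two samples, the Lipschitz property of $\phi$ gives
\[
|v(f)-v(g)|^2\le\frac{\theta^2L^2}{2\sigma^2}\sum_{i=1}^n\Big((f-g)^2(x_i)+(f-g)^2(x_i')\Big)=\frac{D^2}{A^2}\,d_{2,\mathbf{x}}(f,g)^2 .
\]
So $V$ always satisfies the hypothesis of Lemma \ref{lem:doubling}. Next, $(a-b)^2\le a+b$ for $a,b\in[0,1]$, and therefore
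\[
U_f:=\frac{n\sigma\theta}{2}\Big((1-\theta)\cR_n^\sigma(f)-(1+\theta)\widetilde\cR_n^\sigma(f)\Big)\le\sum_{i=1}^nv_i(f)-2|v(f)|^2 .
\]
Exchanging $z_i$ with $z_i'$ preserves the law of $(\mathbf{z},\mathbf{z}')$ and changes the sign of $v_i(f)$ for all $f$ at once. As a process in $f$, the right side thus has the same law as $T(v(f))$, with $\zeta$ independent of both samples. By Lemma \ref{lem:doubling},
\[
\E\sup_{f\in\cH}e^{U_f}\le\E\,W(V)\le e^{C_pD^q}.
\]

By Jensen's inequality, this bound remains true if $U_f$ is replaced by $\E[U_f\mid\mathbf{z}]$ or by $\E[U_f\mid\mathbf{z}']$, that is, if either of the two empirical risks in $U_f$ is replaced by $\cR^\sigma(f)$. In the second case, rename $\mathbf{z}'$ as $\mathbf{z}$. Markov's inequality at level $\delta/2$ in each case shows that, with probability at least $1-\delta$, all $f\in\cH$ satisfy
\[
(1-\theta)\cR_n^\sigma(f)\le(1+\theta)\cR^\sigma(f)+\Delta
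\quad\text{and}\quad
(1-\theta)\cR^\sigma(f)\le(1+\theta)\cR_n^\sigma(f)+\Delta .
\]
On this event, since $\cR_n^\sigma(f)\le\cR_n^\sigma(\fz)$,
\[
(1-\theta)^2\cR^\sigma(f)\le(1-\theta^2)\cR_n^\sigma(\fz)+(1-\theta)\Delta\le(1+\theta)^2\cR^\sigma(\fz)+2\Delta .
\]
Rearranging gives $(1+\theta)^2\big(\cR^\sigma(f)-\cR^\sigma(\fz)\big)\le4\theta\cR^\sigma(f)+2\Delta\le4c_2\theta+2\Delta$, which proves the theorem.
\end{proof}

\subsection{Towards the Function Estimation Rates}

For $s\in\R$, let $G_s(u)$ be $u^s$, $\log u$, or $-u^s$, according as $s>0$, $s=0$, or $s<0$. The one property of a \emph{strongly $s$-concave} density $h$ that we need is part of its definition: for some modulus $\mu>0$, the function $G_s(h(t))+\mu t^2/2$ is concave on every interval where $h>0$.

\begin{assumption}\label{as:concave}
There are $s\in\R$ and $\mu,c_0>0$ such that every $h_x$ is strongly $s$-concave with modulus $\mu$, and $c_0\le h_x(t)\le h_x(0)$ for $|t|\le2M$.
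\end{assumption}

\begin{theorem}\label{thm:curv}
Under Assumptions \ref{as:capacity} and \ref{as:concave}, with $\Lambda=\max_{[c_0,c_2]}G_s'$, every $f\in\cH$ satisfies
\[
\|f-f^\star\|_{\Lt}^2\le\frac{4\Lambda}{\mu}\big(\cR(f^\star)-\cR(f)\big).
\]
\end{theorem}

\begin{proof}
Let $|t|\le2M$ and $\varphi=G_s\circ h_x$. Since $G_s$ is increasing and $\varphi$ is strongly concave,
$\varphi(0)\ge\varphi(t/2)\ge\frac12\big(\varphi(0)+\varphi(t)\big)+\mu t^2/8$. Hence
\[
\mu t^2/4\le\varphi(0)-\varphi(t)\le\Lambda\big(h_x(0)-h_x(t)\big).
\]
Put $t=f(x)-f^\star(x)$ and integrate over $x$.
\end{proof}

The three blocks now give the main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:smooth} and \ref{as:capacity} hold and that $f^\star\in\cH$. For all $n\ge1$, $\sigma>0$, and $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
\cR(f^\star)-\cR(\fz)\le(c_1+4c_2)\,\sigma^2+\frac{4}{n\sigma^3}\Big(C_p\big(AL\sigma\sqrt n\big)^q+\log\frac2\delta\Big).
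\end{equation}
If also Assumption \ref{as:concave} holds and $\sigma\asymp n^{-\frac2{10+3p}}$, then on the same event
\begin{equation}\label{eq:rate}
\|\fz-f^\star\|_{\Lt}^2\lesssim\cR(f^\star)-\cR(\fz)\lesssim n^{-\frac4{10+3p}}\Big(1+n^{-\frac{3p}{10+3p}}\log\frac1\delta\Big).
\end{equation}
Assumption \ref{as:concave} is needed only for the first inequality in \eqref{eq:rate}.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:gen} with $\theta=\sigma^2$ and $f=f^\star$, and Theorem \ref{thm:bias} to $f^\star$ and $\fz$. This is \eqref{eq:explicit}. For the stated bandwidth,
\[
\sigma^2\asymp n^{-\frac4{10+3p}},\qquad
n\sigma^3\asymp n^{\frac{4+3p}{10+3p}},\qquad
(\sigma\sqrt n)^q=(n\sigma^2)^{\frac p{2+p}}\asymp n^{\frac{3p}{10+3p}},
\]
which gives the second inequality in \eqref{eq:rate}. The first is Theorem \ref{thm:curv}.
\end{proof}

\subsection{Some Remarks}

\paragraph{The original statement.}
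For any $\delta_0<1$ and all $\delta\le\delta_0$, the last factor in \eqref{eq:rate} is at most $\big(1+1/\log(1/\delta_0)\big)\log(1/\delta)$. So Theorem \ref{thm:main} gives \eqref{eq:FFS} at every confidence level. It also shows that the rate $n^{-4/(10+3p)}$ holds with no extra factor for $\delta$ as small as $\exp(-n^{3p/(10+3p)})$.

No proof can make the constant in \eqref{eq:FFS} uniform as $\delta\to1$, where its right side tends to zero. To see this, take $n=1$, $X$ uniform on $[0,1]$, standard Gaussian noise, $\phi(u)=e^{-\pi u^2}$, $f^\star=0$, and $\cH=\{0\}\cup\{\cos(2\pi x+a):a\in\R\}$. All the assumptions hold. Whenever $y_1\ne0$, some cosine is closer to $y_1$ at $x_1$ than the zero function is, so the squared error equals $1/2$ almost surely.

We have also spelled out two conventions on which the proof in \citet{FFS} relies. The bandwidth, written there as $\mathcal{O}(n^{-2/(10+3p)})$, has exactly that order. The constants in the entropy and concavity assumptions do not depend on $\mathbf{x}$, $\varepsilon$, or $x$.

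\paragraph{Other consequences.}
With $\theta=n^{-1/2}\sigma^{-(2+3p)/4}$ we have $n\sigma\theta^2=\sigma^{-3p/2}$ and $D^q=(AL)^q\sigma^{-3p/2}$. For $\sigma\le1$, Theorem \ref{thm:gen} then bounds the excess generalization risk by a constant times $n^{-1/2}\sigma^{-(2+3p)/4}\log(2/\delta)$. This recovers the bound for $\sigma\le 1$ in \citet[Section 3.3]{FFS} with only one of its three terms. Also, Theorem \ref{thm:gen} does not assume $f^\star\in\cH$. Without that assumption, \eqref{eq:explicit} holds with $\sup_{f\in\cH}\cR(f)$ in place of $\cR(f^\star)$.

\paragraph{Where the simplification comes from.}
Iterating \eqref{eq:doubling} uses the entropy at a geometric sequence of scales, so Lemma \ref{lem:doubling} is a descendant of Dudley's chaining. However, the remainder after one covering is an instance of the same problem. There is thus no need to link successive nets or to share a failure probability among scales, and the trivial bound $n/8$ disposes of the limit. Since the lemma bounds an exponential moment, Markov's inequality replaces Talagrand's. Since the offset is carried through the recursion, no separate localization is required.

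\section{Conclusions}\label{sec:conclusion}

We proved the convergence theorem for nonparametric modal regression under its original assumptions, for the whole range $0<p<2$ and every calibrated kernel. The probabilistic part consists of the doubling inequality \eqref{eq:doubling} and an exchange of two samples. Its only tools are the inequalities of Cauchy--Schwarz, Jensen, and Markov, together with $\cosh t\le e^{t^2/2}$. We have not addressed whether the exponent $4/(10+3p)$ can be improved.

\end{document}
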